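# One Reproducible Trajectory for Every Machine: The Optimal Loading Cost of Nonconvex Finite Sums on Read-Only Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time spent loading data when minimizing a mean-square $L$-smooth nonconvex average $F$ of $N$ functions with initial gap $\Delta$. The observations lie in a worst-case order on read-only storage. Moving the head by $\ell$ positions takes a time $\varphi(\ell)$, where $\varphi$ is concave and nondecreasing. The memory holds $M\le N/64$ observations, and $k\le M$ workers evaluate gradients. When $K=L\Delta/\varepsilon$ exceeds an absolute constant, the optimal loading time for reaching $\|\nabla F\|^2\le\varepsilon$ is, up to absolute constants,

$$N\varphi(1)+K\sum_{j:\ M\le 4^j\le N}2^j\,\varphi(N/4^j).$$

The lower bound holds in high dimension, for all randomized first-order algorithms whose number of evaluations is bounded independently of the dimension. The upper bound is attained by a single sequence of iterates that does not depend on $M$, $\varphi$ or $k$, and that also uses an optimal order of parallel rounds. In this model, requiring the same output on all machines therefore costs only a constant factor.

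## 1 Introduction

When a data set does not fit in memory, adding processors eventually stops helping, because they wait for the disk. Benomar [1] meets this difficulty while designing parallel stochastic gradient methods that are reproducible, in the sense that their output does not depend on execution times. The best method of that report, PR-SGD-OLD, assigns one worker to loading pages, and its speed-up ends when loading a page takes longer than processing it. The report analyzes this limit for its own algorithms. We ask how much loading *any* algorithm needs.

This question seems to conflict with reproducibility. The natural way to save loading time is to adapt the batches to the size of the memory and to the speed at which the disk can skip. The output then changes from one machine to another. The outputs of the methods of [1] already depend on the number of workers.

We show that, for mean-square smooth finite sums stored in a worst-case order, the conflict costs only a constant factor. We construct one sequence of iterates, determined by the data and a seed, that every machine of our model can compute with an optimal order of loading time. The comparison is with algorithms designed for that particular machine, which need not be reproducible.

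The algorithm reads about $4^j$ random observations once every $2^j$ steps, for all $j$ simultaneously. With the usual gradient differences, the variances of these $\log N$ scales would add up. We use second differences along the trajectory, for which all scales share a single variance budget.

The lower bound places one hard function at each resolution of the storage, and shows that the costs of the different resolutions add up. This matters when seek time grows as the square root of the distance: all resolutions then contribute equally, and the optimum contains a logarithm.

## 2 Related Work

If only gradient evaluations are counted, the problem is well understood. SPIDER [3] and PAGE [4], which build on the estimator of SARAH [2], use $O(N+K\sqrt N)$ evaluations. A matching lower bound under mean-square smoothness appears in [3, 4]. Peng, Tang and Jia [6] recently extended it to individually smooth functions. These results do not account for where an observation is stored.

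The closest algorithm to ours is SNVRG, of Zhou, Xu and Gu [5], which nests first differences over $O(\log\log N)$ levels. First differences on a binary tree are also used in private optimization [9, 10]. We take the nested structure from these works. The second differences and their analysis are our contribution, and Lemma 9 is a causal, discrete relative of the square function estimates of Dorronsoro [16]. Proposition 16 shows that methods with few batch sizes, reading each batch in one turn of the head, cannot reach our bound under any tuning.

Our hard functions use the chain method of Carmon et al. [7] and Arjevani et al. [8]. The idea of spreading each hidden direction weakly over all components is that of [6], and we give a self-contained variant with orthonormal frames. What we add is the weighted combination of storage resolutions and the proof that their costs add up.

Slow storage has also motivated block shuffling [11] and data echoing, which was analyzed for convex losses in [12]. Counting transfers goes back to Aggarwal and Vitter [13]. The goal of one algorithm for all memory sizes comes from the cache-oblivious algorithms of Frigo et al. [14], although here only the iterates are oblivious and the loading schedule may use the parameters of the machine. We know of no earlier optimization method whose iterates are optimal for all memory sizes and skip costs at once.

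## 3 Formal Problem

### 3.1 Setting

**The optimization problem** Observation $i\in\{1,\dots,N\}$ defines a differentiable function $f_i:\mathbb R^d\to\mathbb R$. We let $F=\frac1N\sum_i f_i$, start from $\theta_0=0$, and look for $\theta$ with $\|\nabla F(\theta)\|^2\le\varepsilon$. Unlike [1], we work with the empirical objective and do not assume independent observations.

**Assumptions on the Objective Function** An *instance* is a family $(f_i)$, in any dimension $d$, such that

$$\frac1N\sum_{i=1}^N\|\nabla f_i(\theta)-\nabla f_i(\theta')\|^2\le L^2\|\theta-\theta'\|^2\quad\forall\theta,\theta',\tag{A1}$$

$$F(0)-\inf F\le\Delta.\tag{A2}$$

Assumption A1 implies that $F$ is $L$-smooth, and is stronger than the smoothness assumed in [1]. On the other hand, we assume no bound on the variance or on the gradients. We write $K:=L\Delta/\varepsilon$.

**The data** The observations occupy positions $1,\dots,N$ of a read-only ring, and one head starts at position $N$. Moving it by $\ell\in\{1,\dots,N\}$ positions, in either direction, costs $\varphi(\ell)$. The function $\varphi:[0,N]\to\mathbb R_+$ is concave and nondecreasing, with $\varphi(0)=0<\varphi(1)$. The observation under the head can be copied at no further cost into a memory that holds $M$ observations. Evictions are free.

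The loader of PR-SGD-OLD, which takes a time $\mu$ per page of $P$ observations, corresponds to $M=2P$ and $\varphi(\ell)=\mu\ell/P$, up to an additive $\mu$ in the total cost. Our algorithm only moves forward, as that loader does.

**The workers** In one *round*, each of $k$ workers may evaluate $f_i$ and $\nabla f_i$ at a point of its choice, for an observation $i$ in memory. This is the only access to the functions. Other computations are free, and so is the storage of past answers. We call $(M,\varphi,k)$ a *machine*.

### 3.2 Reproducible Algorithms

**Definition 1.** *An algorithm, given with one implementation per machine, is reproducible across machines if its output is a function of the instance, of $(L,\Delta,\varepsilon)$ and of a random seed only.*

Such an algorithm is in particular reproducible in the sense of [1].

### 3.3 Benchmarks and Performance Indicators

**Definition 2.** *Fix $N,L,\Delta,\varepsilon$ and a machine. For a randomized algorithm $\mathcal A$, let $\mathcal L(\mathcal A)$ and $\mathcal R(\mathcal A)$ be the suprema, over all instances and seeds, of its total moving cost and of its number of rounds. The algorithm is admissible if $\mathcal R(\mathcal A)<\infty$ and if, on every instance, its output satisfies $\|\nabla F(\theta)\|^2\le\varepsilon$ with probability at least $3/4$.*

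The bound $\mathcal R(\mathcal A)$ may be arbitrarily large. It only excludes methods, such as exhaustive search, whose number of evaluations grows without bound with $d$.

Let $J:=\lfloor\log_4N\rfloor$, and define

$$c_j:=2^j\varphi(N/4^j)\quad(0\le j\le J),\qquad \Gamma:=\sum_{j:\ M\le4^j\le N}c_j .$$

Concavity gives $\varphi(y)\le4\varphi(y/4)$, and $\varphi(y)\le y\varphi(1)$ for $y\geq1$. Hence

$$c_j\le2c_{j+1}\quad(j<J),\qquad c_j\le2^{-j}N\varphi(1).\tag{1}$$

**Theorem 3.** *There are absolute constants $c,C,K_0>0$ such that the following holds whenever $K\ge K_0$ and $1\le k\le M\le N/64$.*

*(i) Algorithm 1 below is admissible and reproducible across machines, and it satisfies*

$$\mathcal L\le C\big(N\varphi(1)+K\Gamma\big),\qquad \mathcal R\le C\Big(K+\frac{N+K\sqrt N}{k}\Big).$$

*(ii) Every admissible algorithm, reproducible or not, satisfies*

$$\mathcal L\ge c\big(N\varphi(1)+K\Gamma\big),\qquad \mathcal R\ge c\Big(K+\frac{N+K\sqrt N}{k}\Big).$$

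*These lower bounds hold even on instances where every $f_i$ is $L$-smooth.*

We prove (i) in Section 5 and (ii) in Section 6.

**Remark 4.** *Suppose that a round takes a time $\beta$. Without unnecessary waiting, the worst-case runtime lies between $\max\{\mathcal L,\beta\mathcal R\}$ and $\mathcal L+\beta\mathcal R$. Algorithm 1 thus has an optimal order of runtime, whether or not loading overlaps with computation.*

## 4 Moving the Head

A *sweep* through a set of positions is one forward turn of the ring, from position $N$ back to position $N$, stopping at those positions.

**Lemma 5.** *Every sweep costs at most $N\varphi(1)$. For $0\le j\le J$, a sweep through at most $32\cdot4^j$ positions costs at most $33\cdot2^jc_j$.*

*Proof.* The first claim follows from $\varphi(\ell)\le\ell\varphi(1)$. For the second, add moves of length zero until there are exactly $p=33\cdot4^j$ moves. Their lengths sum to $N$, so by Jensen's inequality their cost is at most $p\varphi(N/p)\le p\varphi(N/4^j)$. □

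For each integer $G\le N$, fix a partition of the ring into $G$ arcs of size $\lfloor N/G\rfloor$ or $\lceil N/G\rceil$. We call them the *cells at resolution $G$*. Each has at least $N/(2G)$ positions. For a sequence of moves of lengths $\ell_1,\ell_2,\dots$, define

$$X_G:=\sum_n\min\{1,\ \ell_nG/N\}.$$

**Lemma 6.** *During a sequence of consecutive moves, the head stops in at most $2+2X_G$ cells at resolution $G$, including its initial cell.*

*Proof.* Suppose that $p$ of the moves have length at least $N/G$. They split the successive positions into $p+1$ groups. If the moves inside a group have total length $s$, the group lies in an arc of at most $s+1$ positions. This arc meets the cells of its two endpoints and at most $2sG/N$ others. Summing over the groups gives the result. □

One move contributes to $X_G$ for many values of $G$. The next lemma shows that the costs of the resolutions nevertheless add up.

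**Lemma 7.** *Let $A>0$ and $\mathcal J'\subset\{0,\dots,J\}$. If $X_{4^j}\ge A2^j$ for all $j\in\mathcal J'$, then*

$$\sum_n\varphi(\ell_n)\ge\frac A4\sum_{j\in\mathcal J'}c_j .$$

*Proof.* We may assume that $\mathcal J'$ is nonempty. Both sides are linear in $\varphi$ and involve finitely many of its values. By Lemma 17, it suffices to treat $\varphi(\ell)=\min\{\ell,y\}$ with $y>0$.

For any $\ell,\lambda>0$ we have $\min\{\ell,y\}\ge\min\{\lambda,y\}\min\{1,\ell/\lambda\}$. Taking $\lambda=N/4^j$ gives

$$\sum_n\varphi(\ell_n)\ge\varphi(N/4^j)X_{4^j}\ge Ac_j\qquad\forall j\in\mathcal J'.$$

Here $c_j=\min\{N2^{-j},y2^j\}$. Split $\mathcal J'$ according to which term attains the minimum. On each part, the $c_j$ are distinct terms of a geometric sequence of ratio $2$ or $1/2$, so their sum is at most twice their maximum. Hence $\sum_{j\in\mathcal J'}c_j\le4\max_{j\in\mathcal J'}c_j$. □

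## 5 Variance Reduction with Second Differences

### 5.1 The Algorithm

For $t\ge1$, let $q(t)$ be the largest power of two dividing $t$, and let $t':=t-q(t)$. Given the iterates $\theta_0,\dots,\theta_t$, define for each observation

$$s_i(0):=0,\qquad s_i(t):=\frac{\nabla f_i(\theta_t)-\nabla f_i(\theta_{t'})}{q(t)},\qquad r_i(t):=s_i(t)-s_i(t').$$

Thus $s_i(t)$ is the slope in time of the gradient over $[t',t]$, and $r_i(t)$ is its change from an earlier slope. Computing $r_i(t)$ takes at most three evaluations of $\nabla f_i$.

**Algorithm 1:** SDVR, Second-Difference Variance Reduction

**Input:** $L,\Delta,\varepsilon$ and a seed. **Output:** a parameter vector.

1. Set $T=\lceil16K\rceil$, $v_0=\nabla F(\theta_0)$, $\hat s_0=0$ and $\theta_1=\theta_0-v_0/(2L)$.
2. For $t=1,\dots,T-1$:
   - If $32q(t)^2<N$, let $B_t$ be a list of $32q(t)^2$ fresh independent uniform indices. Otherwise let $B_t=(1,\dots,N)$.
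   - Set $\hat s_t=\hat s_{t'}+\frac1{|B_t|}\sum_{i\in B_t}r_i(t)$.
   - Set $v_t=v_{t'}+q(t)\hat s_t$ and $\theta_{t+1}=\theta_t-v_t/(2L)$.
3. Return $\theta_t$ for an independent uniform $t\in\{0,\dots,T-1\}$.

No parameter of the machine appears, so the algorithm is reproducible across machines. If each batch is summed in increasing order of the indices, all machines even perform the same arithmetic operations on the gradients. Between steps, it suffices to keep the output candidate and the vectors attached to $t,t',t'',\dots,0$, which makes $O(\log T)$ vectors.

**Remark 8.** *To see why second differences help, suppose that $\nabla f_i(\theta_t)=tz_i$. If the slopes were estimated directly from these batches, each sampled index among $t,t',t'',\dots$ would contribute the same variance to $v_t$, and there can be of order $\log N$ of them. In contrast, $r_i(t)=0$ unless $t$ is a power of two.*

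### 5.2 Convergence Analysis

The next lemma extends this observation to all sequences.

**Lemma 9.** *Let $\gamma(0),\dots,\gamma(T-1)$ belong to a Hilbert space. Put $s(0)=0$ and $s(t)=(\gamma(t)-\gamma(t'))/q(t)$. Then*

$$\sum_{t=1}^{T-1}q(t)\|s(t)-s(t')\|^2\le14\sum_{t=1}^{T-1}\|\gamma(t)-\gamma(t-1)\|^2 .$$

*Proof.* Extend $\gamma$ by its last value up to an index $2^H\ge T$. Consider the dyadic intervals $I=[a,a+2^j]$ contained in $I_0=[0,2^H]$, where $j\ge0$ and $2^j$ divides $a$. Set

$$|I|=2^j,\qquad s(I)=\frac{\gamma(a+|I|)-\gamma(a)}{|I|},\qquad r(I)=s(I)-s(a).$$

The intervals $[t',t]$ are dyadic and distinct, so it suffices to bound $S:=\sum_I|I|\,\|r(I)\|^2$.

If $|I|\ge2$, let $I^-$ and $I^+$ be its halves, and put $\delta(I)=(s(I^+)-s(I^-))/2$. Then $s(I^\pm)=s(I)\pm\delta(I)$. The parallelogram identity gives

$$|I^-|\|s(I^-)\|^2+|I^+|\|s(I^+)\|^2=|I|\|s(I)\|^2+|I|\|\delta(I)\|^2 .$$

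Summing over $I$, we obtain

$$\sum_{t=1}^{T-1}\|\gamma(t)-\gamma(t-1)\|^2=|I_0|\|s(I_0)\|^2+\sum_{|I|\ge2}|I|\|\delta(I)\|^2 .\tag{2}$$

The midpoint $b$ of $I$ satisfies $b'=a$, so $s(b)=s(I^-)$. Therefore $r(I^-)=r(I)-\delta(I)$ and $r(I^+)=2\delta(I)$. Since $\|x-y\|^2\le\frac32\|x\|^2+3\|y\|^2$,

$$|I^-|\|r(I^-)\|^2+|I^+|\|r(I^+)\|^2\le\tfrac34|I|\|r(I)\|^2+\tfrac72|I|\|\delta(I)\|^2 .$$

We sum over $I$ and use $r(I_0)=s(I_0)$:

$$S\le|I_0|\|s(I_0)\|^2+\tfrac34S+\tfrac72\sum_{|I|\ge2}|I|\|\delta(I)\|^2 .$$

Rearranging and applying Equation 2 proves the lemma. □

**Theorem 10.** *Under A1 and A2, the iterates of Algorithm 1 satisfy*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E[\|\nabla F(\theta_t)\|^2]\le\frac{4L\Delta}T\le\frac\varepsilon4 .$$

*In particular, its output satisfies $\|\nabla F\|^2\le\varepsilon$ with probability at least $3/4$.*

*Proof.* Define

$$\xi_t:=\frac1{|B_t|}\sum_{i\in B_t}r_i(t)-\frac1N\sum_{i=1}^Nr_i(t),\qquad V_t:=\frac1N\sum_{i=1}^N\|r_i(t)\|^2 .$$

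The points $\theta_0,\dots,\theta_t$ are determined by $B_1,\dots,B_{t-1}$. The $\xi_t$ are therefore martingale differences, and $\mathbb E\|\xi_t\|^2\le\mathbb E[V_t]/(32q(t)^2)$. This includes full batches, for which $\xi_t=0$.

Let $\mathcal C(t)$ be the set of nonzero elements of $t,t',t'',\dots$. Passing from $t$ to $t'$ erases the last nonzero binary digit, so $\tau\in\mathcal C(t)$ if and only if $\tau\le t<\tau+q(\tau)$. By induction,

$$\hat s_t-\frac1N\sum_is_i(t)=\sum_{\tau\in\mathcal C(t)}\xi_\tau .$$

The error $e_t:=v_t-\nabla F(\theta_t)$ thus satisfies $e_0=0$ and $e_t=e_{t'}+q(t)\sum_{\tau\in\mathcal C(t)}\xi_\tau$. A second induction gives

$$e_t=\sum_{\tau\in\mathcal C(t)}(t-\tau')\,\xi_\tau .$$

In this sum $t-\tau'<2q(\tau)$, and each $\tau$ belongs to at most $q(\tau)$ of the sets $\mathcal C(t)$. By orthogonality of martingale differences,

$$\sum_{t=0}^{T-1}\mathbb E\|e_t\|^2\le\sum_{\tau=1}^{T-1}4q(\tau)^3\,\mathbb E\|\xi_\tau\|^2\le\frac18\,\mathbb E\sum_{\tau=1}^{T-1}q(\tau)V_\tau .$$

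For each realization, apply Lemma 9 to $\gamma(t)=N^{-1/2}(\nabla f_i(\theta_t))_{i\le N}\in\mathbb R^{Nd}$, and then use A1. This yields

$$\sum_{t=0}^{T-1}\mathbb E\|e_t\|^2\le\frac74L^2\sum_{t=0}^{T-1}\mathbb E\|\theta_{t+1}-\theta_t\|^2 .\tag{3}$$

We conclude with the usual descent inequality, in the form used in [4]. The $L$-smoothness of $F$ and the identity $2\langle\nabla F(\theta_t),v_t\rangle=\|\nabla F(\theta_t)\|^2+\|v_t\|^2-\|e_t\|^2$ give

$$F(\theta_{t+1})\le F(\theta_t)-\frac{\|\nabla F(\theta_t)\|^2}{4L}-\frac L2\|\theta_{t+1}-\theta_t\|^2+\frac{\|e_t\|^2}{4L}.$$

Sum over $t$ and take expectations. By Inequality 3, the last two terms have a nonpositive total, since $7/16<1/2$. Assumption A2 gives the stated bound, and Markov's inequality gives the probability. □

### 5.3 Estimating the Execution Time

The batches depend only on the seed, so a machine can load them before knowing where they will be evaluated.

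**Proposition 11.** *If $k\le M\le N/64$, Algorithm 1 can be implemented with forward moves only, so that for every seed*

$$\mathcal L\le2N\varphi(1)+800\,T\,\Gamma,\qquad\mathcal R\le3T+\frac{3(N+65T\sqrt N)}k .$$

*Proof.* Let $q_\star=2^{j_\star}$ be the largest power of two with $16q_\star^2\le M$, or $q_\star=1$ if $M<16$. The steps lying strictly between two consecutive multiples of $q_\star$ use in total at most

$$\sum_{j<j_\star}\frac{q_\star}{2^{j+1}}\cdot32\cdot4^j=16q_\star(q_\star-1)\le M$$

observations. At each multiple $t$ of $q_\star$, we make two sweeps.

- The first reads $B_t$, or all observations if $t=0$. They are processed in groups of $k$ and then evicted.
- The second loads all observations needed before the next multiple of $q_\star$.

The first sweep at $t=0$ costs at most $N\varphi(1)$, and so does the second. We bound the remaining sweeps with Lemma 5.

- For $j_\star\le j\le J$, at most $T/2^j$ steps have $q(t)=2^j$. Their first sweeps cost at most $33Tc_j$ in total.
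- At most $T/2^{J+1}$ steps have $q(t)>2^J$. Since $N\varphi(1)\le4^{J+1}\varphi(N/4^J)$, their first sweeps cost at most $2Tc_J\le2T\Gamma$.
- The second sweeps cost at most $33Tc_{j_\star}$.

Let $j_0$ be the smallest index with $4^{j_0}\ge M$. Since $64q_\star^2>M$, we have $j_\star\le j_0\le j_\star+3$. Inequality 1 then gives $c_{j_\star}\le8\Gamma$ and $\sum_{j=j_\star}^Jc_j\le15\Gamma$. The bound on $\mathcal L$ follows, as $33\cdot15+2+33\cdot8<800$.

A batch of size $b$ needs at most $3\lceil b/k\rceil$ rounds. The sizes of all batches, including the initial one, sum to at most

$$N+\sum_{j=0}^J\frac T{2^j}\,32\cdot4^j+\frac{TN}{2^{J+1}}\le N+65T\sqrt N .$$

This gives the bound on $\mathcal R$. □

Theorem 10 and Proposition 11 prove Theorem 3(i).

## 6 The Lower Bound

### 6.1 A Hard Function for One Resolution

Fix two $C^\infty$ functions:

- a nonincreasing $\psi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$;
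- $\kappa:\mathbb R_+\to[0,3]$, with $\kappa(y)=y$ on $[0,2]$, $0\le\kappa'\le1$, and $\kappa$ constant on $[3,\infty)$.

On $\mathbb R^m$, let $\rho(x)=\kappa(\|x\|)x/\|x\|$, with $\rho(0)=0$.

Fix a resolution $G$, a length $D\geq1$ and a dimension $m>G$. Independently for $t=1,\dots,D$, draw a uniformly random orthonormal family $w_{t,1},\dots,w_{t,G}$ in $\mathbb R^m$, which we call *frame $t$*. If cell $g$ has $N_g$ positions, put

$$u_t=\frac1{\sqrt G}\sum_{g=1}^Gw_{t,g},\qquad z_{t,g}=\frac N{N_g\sqrt G}\,w_{t,g}.$$

Then $\|u_t\|=1$, $\|z_{t,g}\|\le2\sqrt G$ and $\sum_g\frac{N_g}Nz_{t,g}=u_t$.

For $x=(x_1,\dots,x_D)\in(\mathbb R^m)^D$, set $a_0(x)=1$ and $a_t(x)=\psi(\|x_t-u_t\|)$. All observations of cell $g$ receive the function

$$h_g(x)=\frac{\|x\|^2}2-\sum_{t=1}^Da_{t-1}(x)\big(3+\langle z_{t,g},\rho(x_t)\rangle\big).$$

Their average $\bar h=\sum_g\frac{N_g}Nh_g$ has the same expression, with $u_t$ in place of $z_{t,g}$.

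**Lemma 12.** *There is an absolute constant $C_0\ge1$ such that*

- *each $h_g$ is $C_0\sqrt G$-smooth;*
- *$\bar h(0)-\inf\bar h\le6D$;*
- *if $\|x_D-u_D\|>1/4$, then $\|\nabla\bar h(x)\|>1/4$.*

*Proof.* The maps $a_t$ and $\rho$ are bounded, as are their first two derivatives in operator norm, independently of $m$. Each term of the sum therefore has a Hessian of norm $O(\sqrt G)$. It involves only the blocks $x_{t-1}$ and $x_t$, so separating even and odd $t$ proves the first claim.

The second claim follows from $\bar h(0)\le0$ and $\bar h\ge-6D$.

For the third, take the smallest $t$ with $\|x_t-u_t\|>1/4$. Then $a_{t-1}(x)=1$, and

$$\nabla_{x_t}\bar h(x)=x_t-\mathrm D\rho(x_t)^\top u_t-b\,\nabla_{x_t}a_t(x),$$

where $b=3+\langle u_{t+1},\rho(x_{t+1})\rangle\ge0$ if $t<D$, and $b=0$ if $t=D$.

If $\|x_t\|\le2$, then $\mathrm D\rho(x_t)$ is the identity and $-\nabla_{x_t}a_t$ is a nonnegative multiple of $x_t-u_t$. The norm is thus at least $\|x_t-u_t\|>1/4$.

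If $\|x_t\|>2$, then $\nabla a_t(x)=0$. The inner product with $x_t/\|x_t\|$ is at least $\|x_t\|-\kappa'(\|x_t\|)>1$. □

Consider an algorithm that evaluates the $h_g$ and their gradients in rounds, at no more than $Q$ points in total. We count its output as a point queried in one extra round.

We say that $x$ *opens* $t\ge1$ if $\|x_t-u_t\|<1/2$, and that every point opens $0$. If $x$ does not open $t$, both $a_t$ and its gradient vanish at $x$. Let $\tau_t\in\mathbb N\cup\{\infty\}$ be the first round containing a point that opens $t$, with $\tau_0=1$.

**Lemma 13.** *With probability at least $1-DQe^{-(m-G)/4}$, the following holds for all $1\le t\le D$. If $\tau_t<\infty$, then $\tau_{t-1}<\tau_t$, and more than $G/2$ distinct cells are evaluated during rounds $\tau_{t-1},\dots,\tau_t-1$.*

*Proof.* Fix $t$, the seed, and all frames other than frame $t$. Consider a modified run, stopped after $Q$ points, in which the answers are computed with $a_t$ replaced by $0$. The true and modified runs make the same queries up to and including round $\tau_t$.

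In the modified run, call cell $g$ *revealed* once it has been evaluated at a point that opens $t-1$. The answers depend on frame $t$ only through the vectors $w_{t,g}$ of revealed cells. In particular, the cells revealed in a round are determined by the vectors revealed earlier. Conditionally on the vectors revealed before a round, the remaining ones therefore form a uniform orthonormal family in the orthogonal complement $V$ of the revealed ones.

Suppose that at most $G/2$ cells are revealed at the start of this round. The projection $u$ of $u_t$ on $V$ then satisfies $\|u\|^2\ge1/2$, and its direction is uniform in $V$. Let $x$ be a point of the round, and let $y$ be the projection of $x_t$ on $V$, which is fixed under our conditioning.

If $x$ opens $t$, then $\|y-u\|^2<1/4\le\|u\|^2/2$. This forces $y\neq0$ and

$$\Big\langle\frac y{\|y\|},\frac u{\|u\|}\Big\rangle>\frac1{\sqrt2}.$$

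By Lemma 18, this event has probability at most $e^{-(m-G)/4}$.

We take a union bound over the $Q$ points. Outside the resulting event, $\tau_t<\infty$ implies that more than $G/2$ cells were revealed before round $\tau_t$. No cell is revealed before round $\tau_{t-1}$, which gives the claim for $t$. A union bound over $t$ ends the proof. □

### 6.2 All Resolutions Together

We now divide both the gap $\Delta$ and the accuracy $\varepsilon$ among the resolutions, in the same proportions. Each resolution then keeps the same ratio $K$, up to a constant. Put $C_1:=192C_0$.

**Proposition 14.** *Let $\mathcal J$ be a nonempty set of indices $j\le J$ with $2^j\le K/C_1$, and let $(p_j)_{j\in\mathcal J}$ be positive weights of sum $1$. For every admissible algorithm, there is a random instance with $L$-smooth components on which the following holds with probability at least $1/4$.*

*There is $\mathcal J'\subset\mathcal J$ with $\sum_{j\in\mathcal J'}p_j\ge1/2$ such that, for each $j\in\mathcal J'$:*

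*(a) the run contains at least $K/(2C_12^j)$ disjoint intervals of rounds, each evaluating observations from more than half of the cells at resolution $4^j$;*

*(b) if $4^j\ge16M$, the moves of the run satisfy $X_{4^j}\ge K2^j/(16C_1)$.*

*Proof.* Let $Q=k\mathcal R(\mathcal A)+1$. Independently for each $j\in\mathcal J$, take the construction $h^{(j)}$ of Section 6.1 with

$$G_j=4^j,\qquad D_j=\Big\lfloor\frac K{C_12^j}\Big\rfloor\ge\frac K{2C_12^j},\qquad m_j=4^j+\lceil4\ln(2QK)\rceil .$$

Let $g_j(i)$ be the cell of observation $i$ at resolution $4^j$. For $\theta=(\theta^{(j)})_{j\in\mathcal J}$, define

$$f_i(\theta)=\sum_{j\in\mathcal J}\frac{L\zeta_j^2}{C_02^j}\,h^{(j)}_{g_j(i)}\big(\theta^{(j)}/\zeta_j\big),\qquad\zeta_j^2=\frac{32\,C_0^2\,4^jp_j\,\varepsilon}{L^2}.$$

The summands use disjoint variables and are $L$-smooth by Lemma 12, so $f_i$ is $L$-smooth. The initial gap is at most

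$$\sum_j6D_j\frac{L\zeta_j^2}{C_02^j}=\sum_j\frac{C_12^jD_j\,p_j\,\varepsilon}L\le\Delta .$$

We thus have an instance for every value of the frames.

If the frames of the other resolutions are included in the seed, the algorithm becomes an algorithm querying $h^{(j)}$. Since $\sum_jD_j\le K$, the conclusion of Lemma 13 holds for all $j$ simultaneously with probability at least $1/2$. With probability at least $1/4$, it holds and the output also satisfies $\|\nabla F\|^2\le\varepsilon$. We work on this event.

Let $\mathcal J'$ be the set of $j$ for which the rescaled output $\theta^{(j)}/\zeta_j$ opens $D_j$. For $j\notin\mathcal J'$, Lemma 12 gives

$$\|\nabla_{\theta^{(j)}}F\|^2>\Big(\frac{L\zeta_j}{4C_02^j}\Big)^2=2p_j\varepsilon .$$

Hence $\mathcal J'$ has weight at least $1/2$. For $j\in\mathcal J'$ we have $\tau_{D_j}<\infty$, and Lemma 13, applied for $t=D_j,\dots,1$, provides the $D_j$ intervals of (a).

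Now let $G=4^j\ge16M$, and consider one such interval. At its first round, the memory contains observations from at most $M$ cells. The head must therefore stop in more than $G/2-M$ cells between its first and last rounds. By Lemma 6, the moves made during that time contribute at least $(G/2-M-2)/2\ge G/8$ to $X_G$. The intervals are disjoint, so (b) follows from (a). □

The dimension of this instance is $O\big(K(\sqrt N+\log(QK))\big)$, which grows only logarithmically with the number of evaluations allowed.

### 6.3 Execution Time of an Arbitrary Algorithm

The term that does not depend on $K$ comes from a standard search argument.

**Lemma 15.** *If $K\ge2$ and $N\ge8$, every admissible algorithm satisfies $\mathcal L\ge N\varphi(1)/8$ and $\mathcal R\ge N/(4k)$.*

*Proof.* In dimension one, consider the instance $f_i(\theta)=L\theta^2/2$ for all $i$. Suppose that no run on it evaluates more than $N/4$ distinct observations.

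Choose a uniform index $i_\star$ and an independent uniform sign $\chi$, and subtract $2N\chi\sqrt\varepsilon\,\theta$ from $f_{i_\star}$. The gap becomes $2\varepsilon/L\le\Delta$, and a successful output must have sign $\chi$. With probability at least $3/4$, the original run does not evaluate $i_\star$, and the modification then leaves it unchanged. The failure probability is thus at least $3/8$, contradicting admissibility.

Some run therefore evaluates more than $N/4$ observations. It needs at least $N/4-1\ge N/8$ moves and $N/(4k)$ rounds. □

*Proof of Theorem 3(ii).* Take $K_0=C_1$, and let

$$\mathcal J=\{j:\ 16M\le4^j\le N,\ \ 2^j\le K/C_1\}.$$

If $\mathcal J$ is nonempty, apply Proposition 14 with $p_j$ proportional to $c_j$. Part (b) and Lemma 7 give

$$\mathcal L\ge\frac K{128\,C_1}\sum_{j\in\mathcal J}c_j .\tag{4}$$

This also holds if $\mathcal J$ is empty.

Since $M\le N/64$, some power of four lies in $[16M,N]$. Exactly two lie in $[M,16M)$, so Inequality 1 gives $\Gamma\le7\sum_{16M\le4^j\le N}c_j$. It also gives $K\sum_{2^j>K/C_1}c_j\le2C_1N\varphi(1)$. Therefore

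$$K\Gamma\le7K\sum_{j\in\mathcal J}c_j+14\,C_1N\varphi(1).$$

Together with Inequality 4 and Lemma 15, this proves the bound on $\mathcal L$.

For the rounds, Proposition 14(a) with $\mathcal J=\{0\}$ gives $\mathcal R\ge K/(2C_1)$. If $2^J\le K/C_1$, the same statement with $\mathcal J=\{J\}$ gives

$$k\mathcal R\ge\frac{K2^J}{4C_1}\ge\frac{K\sqrt N}{8C_1}.$$

Otherwise $K\sqrt N\le C_1N$. In both cases, Lemma 15 completes the proof. □

## 7 Performance Comparison

### 7.1 Some Storage Devices

Summing the $c_j$ gives the following values. In the last three rows, the constants may depend on $a$.

| Device | $\varphi(\ell)$ | Order of $\Gamma$ |
|---|---|---|
| Linear reading, as in [1] | $\mu\ell/P$ | $\dfrac{\mu N}{P\sqrt M}$ |
| A seek costs $s\ge1$ pages | $\mu\min\{\ell/P,s\}$ | $\dfrac{\mu N}{P\sqrt{\max\{M,\ N/(Ps)\}}}$ |
| Slow seeks, $1/2<a\le1$ | $\ell^a$ | $N^aM^{1/2-a}$ |
| Square-root seeks | $\sqrt\ell$ | $\sqrt N\log(N/M)$ |
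| Fast seeks, $0<a<1/2$ | $\ell^a$ | $\sqrt N$ |

With fast seeks, the size of the memory does not affect the order of the cost. With slow seeks, it has a polynomial effect. The transition occurs at the square-root law, which is a classical model for short disk seeks [15]. There, a lower bound from any single resolution would miss the factor $\log(N/M)$.

### 7.2 Few Batch Sizes Are Not Enough

We say that an algorithm *uses $n$ batch sizes* if it moves the head only by complete sweeps, each of one of two kinds:

- a sweep through all positions;
- a sweep through $b$ fresh uniform positions, drawn with or without replacement, where $b$ belongs to a fixed set of $n$ integers in $[1,N]$.

This set may depend on $N,L,\Delta,\varepsilon$ and on the machine. When each batch is read by a sweep, SPIDER and PAGE use $n=1$ batch size, and SNVRG uses $n=O(\log\log N)$.

**Proposition 16.** *Let $\varphi(\ell)=\sqrt\ell$, $M\le N/64$ and $K\ge C_1\sqrt N$. For an absolute constant $c>0$, every admissible algorithm that uses $n$ batch sizes satisfies*

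$$\mathcal L\ge c\,K\sqrt N\,(N/M)^{1/(4n+4)} .$$

*Proof.* We first show that a sweep of size $b$ has expected cost at least $\sqrt{bN}/12$. This is clear for a full sweep, whose size we take to be $N$.

For a random sweep, each cell at resolution $b$ is hit with probability at least $1-e^{-1/2}>1/3$. The sweep has $X_b\ge1$, so by Lemma 6 it hits at most $4X_b$ cells. Hence $\mathbb E[X_b]\ge b/12$. Its cost is at least $\sqrt{N/b}\,X_b$, because $\sqrt y\ge\min\{1,y\}$, and the claim follows.

Put $Y=(N/(16M))^{1/(n+1)}$. The batch sizes cut $[16M,N]$ into at most $n+1$ intervals, and one of them has endpoints in ratio at least $Y$. Choose $G=4^j\in[16M,N]$ within a factor $4$ of its geometric midpoint. Every sweep size $b$, including $N$, then satisfies $\max\{b/G,G/b\}\ge\sqrt Y/4$. The contribution of such a sweep to $X_G$ is at most

$$\min\{b+1,G\}\le2\min\{b,G\}\le4\sqrt{bG}\;Y^{-1/4}.$$

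This is at most $48\sqrt{G/N}\,Y^{-1/4}$ times the expected cost of the sweep, given its size and the past. Summing over the sweeps, we obtain on every instance

$$\mathbb E[X_G]\le48\sqrt{G/N}\;Y^{-1/4}\,\mathcal L .$$

On the other hand, Proposition 14(b) with $\mathcal J=\{j\}$ provides a random instance with $\mathbb E[X_G]\ge K\sqrt G/(64C_1)$. Comparing the two bounds, and using $Y^{1/4}\ge\frac12(N/M)^{1/(4n+4)}$, proves the proposition. □

In this setting, Algorithm 1 costs $O(K\sqrt N\log(N/M))$. For bounded $M$, a method of the above form needs $n=\Omega(\log N/\log\log N)$ batch sizes to match it, even if it is tuned to the machine.

**Strengths and Limitations** The upper bound holds for every order of the data, and its cost estimates hold for every seed. The lower bound allows backward moves, arbitrary query points and unlimited storage of past answers. It does, however, place identical observations next to each other, and it uses a large variance. We make no claim of optimality for data known to be randomly ordered or to have a small variance, for writable storage, for several heads, or for $M>N/64$. We have not optimized the constants or run experiments.

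## 8 Conclusion

The report [1] identifies data loading as the limit of its reproducible parallel methods. For mean-square smooth finite sums in a worst-case order, we have determined this limit up to absolute constants, for every concave skip cost and every memory size $M\le N/64$. It is a sum over the resolutions of the storage.

One trajectory attains this limit on all these machines, with an optimal order of rounds when $k\le M$. Each machine chooses when to load the observations, and all of them return the same vector. A natural next question is whether such a trajectory exists for convex problems, where it would also have to be accelerated.

## A Mathematical Tools

**Lemma 17.** *Let $\varphi:[0,N]\to\mathbb R_+$ be concave and nondecreasing with $\varphi(0)=0$, and let $E\subset(0,N]$ be finite and nonempty. There are coefficients $\nu_y\ge0$ such that $\varphi(x)=\sum_{y\in E}\nu_y\min\{x,y\}$ for all $x\in E$.*

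*Proof.* Interpolate $\varphi$ linearly between the points of $E\cup\{0\}$, and extend it by a constant after $\max E$. The resulting function is concave. Let $\nu_y\ge0$ be the decrease of its slope at $y$. This function and $x\mapsto\sum_y\nu_y\min\{x,y\}$ both vanish at $0$ and have the same slopes, so they are equal. □

**Lemma 18** (Lemma 2.2 of [17])**.** *If $U$ is uniform on the unit sphere of $\mathbb R^n$, $y$ is a unit vector and $0\le a<1$, then*

$$\Pr[\langle U,y\rangle> a]\le e^{-na^2/2}.$$
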